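# Convex Domination of Saddle Functions and Monotone Operators

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A convex program can be perturbed from two sides. In Rockafellar's formulation [**15**], the data form a closed proper convex bifunction $F$ from $R^m$ to $R^n$, that is, a closed proper convex function $(Fu)(x)$ of the pair $(u,x)$. Consider the programs

$$P(u,v):\qquad \text{minimize } (Fu)(x)-\langle x,v\rangle \text{ over } x\in R^n .$$

The vector $u$ perturbs the given program, and $v$ perturbs its dual. The negative of the infimum is the function $K(u,v)=\langle Fu,v\rangle$ of [**15**, §4]. It is concave in $u$ and convex in $v$, and every finite concave-convex function arises in this way.

The sensitivity theory of [**15**] moves one of $u$ and $v$ at a time, so that everything can be read from the subgradients of a single convex function. How much of this survives when both move? One might hope that $K$, like a bilinear function, is a difference of convex functions. An example in §5 shows that this fails already for $m=n=1$.

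There is nevertheless a single convex function which bounds both kinds of sensitivity. Put

$$T(u,v)=\{(-u^*,x)\mid u^* \text{ is a Kuhn-Tucker vector and } x \text{ an optimal solution for } P(u,v)\}. \tag{1.1}$$

This is a monotone operator on $R^{m+n}$, but generally not a subdifferential. We say that a convex function $G$ *dominates* a monotone operator $T$ if $\nabla G-T$ is again monotone; the meaning of this for nonsmooth data is given in §2. A subdifferential is dominated by its own potential, and a linear monotone operator by its quadratic form. We shall prove that every everywhere-defined monotone operator on $R^d$ is dominated by some convex function. For operators with bounded range, we determine exactly how large the gradients of that function may have to be.

For convex bodies $B,D,E$ in $R^d$ (compact convex sets with interior), write $|E|$ for volume and set

$$P_B(E)=\lim_{t\downarrow0}\frac{|E+tB|-|E|}{t},\qquad h(B,D)=\inf\left\{\frac{P_B(E)}{|E|}\ \Big|\ E\subset D \text{ a convex body}\right\}. \tag{1.2}$$

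Thus $h(B,D)$ is the Cheeger ratio of $D$, with perimeter measured by $B$.

**Theorem 1.** *Let $B$ and $D$ be convex bodies in $R^d$, and let $c>0$. The following are equivalent.*

(a) *Every monotone operator $T$ with $\emptyset\ne T(z)\subset B$ for all $z\in R^d$ is dominated by a finite convex function whose subgradients all lie in $cD$.*

(b) $c\ge h(B,D)$.

*In particular, when $D=B$ the least possible $c$ is $d$, whatever the body $B$.*

So a monotone operator bounded in norm by $1$ is dominated by a convex function with Lipschitz constant $d$, and no smaller constant serves for all such operators. For value functions the result takes the following form. A function of $(u,v)$ is called *separately convex* if it is convex in $u$ for each $v$ and convex in $v$ for each $u$.

**Theorem 2.** *Let $m,n\ge1$ and $\alpha,\beta>0$.*

(a) *For every finite concave-convex $K$ on $R^m\times R^n$ there is a finite, jointly convex $G$ such that $G+K$ and $G-K$ are separately convex.*

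(b) *If $K$ is $1$-Lipschitz in each of $u$ and $v$, and $m/\alpha+n/\beta\le1$, then $G$ can be taken $\alpha$-Lipschitz in $u$ and $\beta$-Lipschitz in $v$.*

(c) *If such a $G$ exists for every $K$ as in* (b), *then $\alpha,\beta>1$ and $(\alpha-1)(\beta-1)\ge mn$.*

The conditions on $\alpha,\beta$ in (b) and (c) coincide when $m=n=1$. In general they place the best common constant between $1+\sqrt{mn}$ and $m+n$; we have not determined its exact value. The growth with dimension implies that (a) fails in Hilbert space, even locally, for Lipschitz $K$ and continuous $G$ (§5).

Domination also determines how large the set of perturbations with nonunique solutions can be. A *d.c. surface* of dimension $j$ is the graph, over a $j$-dimensional subspace, of a mapping whose components are differences of finite convex functions. For $j=0$ it is a point. Below, the dimension of $T(z)$ means that of its affine hull.

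**Theorem 3.** *Let $T$ be any monotone operator on $R^d$, and let $1\le k\le d$. The set of points where $T(z)$ has dimension at least $k$ is covered by countably many d.c. surfaces of dimension $d-k$.*

Monotone operators have been related to convex functions in several other ways. Asplund [**3**] splits off a maximal subdifferential lying *below* a monotone operator, whereas we place one above it. Krauss [**12**] and Fitzpatrick [**7**] represent a monotone operator by a function of twice as many variables. Nouiehed, Pang and Razaviyayn [**14**] show that the doubly perturbed value of a convex quadratic program is a difference of convex functions. We know of no published domination theorem for general monotone operators.

Theorem 3 is due to Zajíček [**20**] for subdifferentials, and his converse shows that its conclusion is best possible. For monotone operators, coverings by Lipschitz surfaces were known [**19**]; see also [**1**]. Veselý [**18**] obtained additional regularity, which gives d.c. curves in the plane. As far as we know, the question in higher dimensions has remained open.

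Several ideas in the proofs are borrowed. The equation in §3 is, when $T$ is a gradient, a Legendre transform of the toric $J$-equation studied by Collins and Székelyhidi [**4**]. Ratios of perimeter to volume appear as thresholds of solvability in Giusti's work on prescribed mean curvature [**9**]. Passing a differential inequality through convex conjugation is in the spirit of Alvarez, Lasry and Lions [**2**]. The examples in §4 use successive plane waves, a standard device related to the laminates of [**5**].

**2. Monotone operators and domination.** A multivalued mapping $T$ on $R^d$ is *monotone* if

$$\langle \xi-\xi',z-z'\rangle\ge0\quad\text{whenever } \xi\in T(z),\ \xi'\in T(z').$$

It is *everywhere defined* if no $T(z)$ is empty, and it is then bounded on bounded sets. Let $\mathcal M(B)$ be the class of everywhere-defined monotone operators with values in the convex body $B$. The theorem of Debrunner and Flor [**6**], together with Zorn's lemma, says that every monotone operator with values in $B$ extends to a member of $\mathcal M(B)$.

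Let $T$ be everywhere defined, and fix $z,e\in R^d$. For any selection of $T$, the function $\tau\mapsto\langle T(z+\tau e),e\rangle$ is nondecreasing. Two selections give the same value except at countably many $\tau$. We say that a finite convex function $G$ *dominates* $T$ if, for all $z$ and $e$, the function

$$t\mapsto G(z+te)-\int_0^t\langle T(z+\tau e),e\rangle\,d\tau \tag{2.1}$$

is convex.

Write $\operatorname{sym}M=(M+M^{\mathsf T})/2$, and put $M:N=\operatorname{tr}(MN)$ for symmetric matrices. Inequalities between symmetric matrices refer to the semidefinite order. The distributional Hessian $D^2G$ of a convex function is a positive semidefinite matrix of measures, whose value on a set $U$ is denoted by $D^2G(U)$. If $T$ is smooth and $G$ dominates $T$, integration over parallel lines gives

$$D^2G\ge\operatorname{sym}DT\quad\text{as measures}. \tag{2.2}$$

Let $\delta^*(\cdot\mid D)$ be the support function of $D$. Denote by $\mathcal G(D)$ the set of finite convex functions with $G(0)=0$ and all subgradients in $D$. The last condition is equivalent to

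$$G(z)-G(z')\le\delta^*(z-z'\mid D)\quad\text{for all } z,z'.$$

Hence $\mathcal G(D)$ is convex, and it is compact under locally uniform convergence.

We also use the classical formula

$$P_B(E)=\int_{\partial E}\delta^*(\nu\mid B), \tag{2.3}$$

where $\nu$ is the outer unit normal. If $E\subset B$, then $E+tB\supset(1+t)E$, with equality for $E=B$. Therefore $h(B,B)=d$, which accounts for the last sentence of Theorem 1.

The first lemma reduces the construction of dominating functions to the smooth case.

**Lemma 1.** *For every $T\in\mathcal M(B)$ there are smooth single-valued $T_k\in\mathcal M(B)$, each with bounded derivative, such that the integrals in* (2.1) *for $T_k$ converge to those for $T$, for all $z,e,t$.*

*Proof.* Replace $T$ by a selection. Put $g(\tau)=\langle T(z+\tau e),e\rangle$, and let $z'\to z+\tau e$. Apply monotonicity to $z'$ and the points $z+(\tau\pm a)e$, where $a>0$. Since $T$ is bounded, every limit point of $\langle T(z'),e\rangle$ lies between $g(\tau-a)$ and $g(\tau+a)$. Thus $\langle T(\cdot),e\rangle$, as a function on $R^d$, is continuous at all but countably many points of each line parallel to $e$.

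The set of discontinuities of a function is Borel. By Fubini's theorem, each component of $T$ is therefore continuous almost everywhere, and so measurable. Let $T_k$ be the convolution of $T$ with a nonnegative smooth mollifier supported in the ball of radius $1/k$. Then $T_k$ is monotone, has values in $B$, and has bounded derivative. The continuity just proved and bounded convergence give the assertion about integrals. ∎

**3. Construction of dominating functions.** We now prove that (b) implies (a) in Theorem 1. The dominating function will be a limit of conjugates of solutions to a Dirichlet problem. We need the following standard fact.

*Let $A:R^d\to R^d$ be smooth, with $DA$ bounded and $\operatorname{sym}DA\ge\varepsilon I$ for some $\varepsilon>0$. For every convex body $E$ and constant $c$ there is a function $w\in C(E)\cap C^2(\operatorname{int}E)$ such that*

$$\operatorname{div}A(\nabla w)=c\ \text{ in } \operatorname{int}E,\qquad w=0\ \text{ on }\partial E. \tag{3.1}$$

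Indeed, the Minty-Browder theorem gives a weak solution in $H^1_0$. This solution satisfies the linear equation $\operatorname{div}(a\nabla w)=c$, whose coefficient matrix $a=\int_0^1DA(t\nabla w)\,dt$ is bounded and uniformly elliptic. Its difference quotients satisfy homogeneous equations of the same kind. The De Giorgi-Nash estimates give continuity of $w$ up to the boundary of the convex domain, and interior Hölder continuity of $\nabla w$. The Schauder estimates for the differentiated equation then give $w\in C^2$. These estimates are in [**8**, Chapter 8], and they do not require symmetric coefficients.

Suppose first that $T\in\mathcal M(B)$ is smooth with bounded derivative, and that $E$ is a convex body with

$$c>P_B(E)/|E|. \tag{3.2}$$

Put $S=\operatorname{sym}DT\ge0$. Let $w=w_\varepsilon$ solve (3.1) with $A(z)=T(z)+\varepsilon z$. Written out, the equation is

$$\big(S(\nabla w)+\varepsilon I\big):D^2w=c. \tag{3.3}$$

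Since $c>0$, the function $w$ has no interior maximum, and so $w\le0$.

Condition (3.2) forces $w$ to be very negative somewhere. To see this, take a slightly smaller homothetic copy $E'\subset\operatorname{int}E$ with

$$\gamma=c|E'|-P_B(E')>0 .$$

Mollify the characteristic function of $E'$ to obtain $\varphi\in C_c^\infty(\operatorname{int}E)$. Then $\int\varphi=|E'|$, and $-\nabla\varphi$ is the mollification of the surface measure of $\partial E'$ multiplied by $\nu$. Sublinearity of the support function and (2.3) give

$$\int\delta^*(-\nabla\varphi\mid B)\le P_B(E').$$

Testing (3.1) against $\varphi$, we obtain

$$c|E'|=\int\langle T(\nabla w),-\nabla\varphi\rangle+\varepsilon\int w\,\Delta\varphi\le P_B(E')+\varepsilon\|\Delta\varphi\|_1\max|w| .$$

Consequently

$$\min w_\varepsilon\le-\frac{\gamma}{\varepsilon\|\Delta\varphi\|_1}. \tag{3.4}$$

Now form the conjugate

$$G_\varepsilon(z)=\max_{y\in E}\{\langle z,y\rangle-w_\varepsilon(y)\}. \tag{3.5}$$

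It is convex, and its subgradients lie in $E$. Fix $R>0$. By (3.4), we have $-\min w_\varepsilon>R\operatorname{diam}E$ for small $\varepsilon$. Since $w_\varepsilon$ vanishes on $\partial E$, the maximum in (3.5) is then attained at an interior point $y$ whenever $|z|\le R$.

At such a point $\nabla w(y)=z$ and $W=D^2w(y)\ge0$. Write $S$ for $S(z)$. By (3.3), the positive semidefinite matrix $S^{1/2}WS^{1/2}$ has trace at most $c$. It is therefore at most $cI$, and hence

$$SWS\le cS. \tag{3.6}$$

Given $e$, use $y+tSe/c$ as a competitor in the definition of $G_\varepsilon(z+te)$. Taylor's formula and (3.6) yield

$$\begin{aligned}
G_\varepsilon(z+te)&\ge G_\varepsilon(z)+t\langle y,e\rangle+\frac{t^2}{c}\langle Se,e\rangle-\frac{t^2}{2c^2}\langle SWSe,e\rangle+o(t^2)\\
&\ge G_\varepsilon(z)+t\langle y,e\rangle+\frac{t^2}{2c}\langle Se,e\rangle+o(t^2).
\end{aligned}$$

The integral in (2.1) equals $t\langle T(z),e\rangle+\frac12t^2\langle Se,e\rangle+o(t^2)$. Thus the function $g$ given by (2.1) with $G=cG_\varepsilon$ satisfies

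$$\liminf_{t\to0}\frac{g(t)+g(-t)-2g(0)}{t^2}\ge0 .$$

The same holds at every point of every segment in the ball of radius $R$. A continuous function with this property is convex: after adding any positive multiple of $t^2$ and subtracting any affine function, it can have no interior maximum.

Let $\varepsilon\to0$ along a sequence for which $G_\varepsilon-G_\varepsilon(0)$ converges to some $G\in\mathcal G(E)$. Since $R$ was arbitrary, $cG$ dominates $T$.

Lemma 1 and the compactness of $\mathcal G(E)$ extend this conclusion to every $T\in\mathcal M(B)$. If $c>h(B,D)$, some $E\subset D$ satisfies (3.2), and (a) follows. The case $c=h(B,D)$ follows by one more passage to the limit in $\mathcal G(D)$. ∎

Boundedness of the range can be removed by the patching device of Hartman [**11**].

**Corollary 1.** *Every everywhere-defined monotone operator on $R^d$ is dominated by a finite convex function.*

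*Proof.* Restrict $T$ to the ball $|z|\le k$, extend it with bounded range, and apply what has just been proved. This gives a finite convex $G_k$ for which (2.1) is convex along segments in that ball. For $k\ge4$, put

$$\widetilde G_k(z)=\max\{0,\ G_k(z)-a_k+b_k(|z|-k+3)_+\}.$$

Choose $a_k$ so that $\widetilde G_k=0$ for $|z|\le k-3$. Then choose $b_k>0$ so that $\widetilde G_k>0$ for $k-2\le|z|\le k$.

The sum $G=G_3+\sum_{k\ge4}\widetilde G_k$ is locally finite. Each point $z$ has a neighborhood on which $G-G_k$ is convex for some $k>|z|$. Convexity of (2.1) is a local property, so $G$ dominates $T$. ∎

**4. Oscillation and the lower bound.** The proof in §3 bounded the largest eigenvalue of a matrix by its trace. We show that this step loses nothing. Small, rapid oscillations of $T$ can make $\operatorname{sym}DT$ nearly of rank one, in directions which the Hessian of a convex function cannot follow.

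Two cases will be treated together.

- In the *monotone case*, every pair of distinct indices in $\{1,\dots,d\}$ is called admissible.
- In the *saddle case*, $d=m+n$, $z=(u,v)$, and the admissible pairs are those with $i\le m<j$.

For $s\in R^d$, put

$$q(s)=|s|^2+2\sum_{i<j\ \text{admissible}}s_is_j .$$

In the monotone case $q(s)=(\sum s_i)^2$. In both cases $q(e_j-e_i)=0$ for admissible pairs, where $e_1,\dots,e_d$ is the standard basis. Hence $q$ is affine on lines parallel to $e_j-e_i$.

**Lemma 2.** *Let $U\subset R^d$ be nonempty, bounded and open. Let $s^0\in(0,\infty)^d$ and $0<\eta<1$. There is a field $V\in C_c^\infty(U;R^d)$ with $|V|\le\eta$ such that*

$$S=\operatorname{diag}s^0+\operatorname{sym}DV$$

*is positive definite, and such that every finite, locally convex $G$ on $U$ with $\partial_{ii}G\ge S_{ii}$ for all $i$ satisfies*

$$\sum_i s_i^0\,\partial_{ii}G(U)\ge(1-\eta)\,q(s^0)\,|U|. \tag{4.1}$$

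*In the saddle case one can take $V=(-\nabla_u\phi,\nabla_v\phi)$ with $\phi\in C_c^\infty(U)$.*

*Proof.* Put $\Lambda=\sum s_i^0$, and fix $0<\delta<\min\{\eta,s_1^0,\dots,s_d^0\}$. Call $(V,s)$ a *stage* if $V$ is a smooth compactly supported field of the required form, $s-s^0\in C_c^\infty(U;R^d)$, and

$$\begin{gathered}
\sum_i s_i=\Lambda,\qquad s_i>\delta,\qquad |V|<\delta,\qquad \|S-\operatorname{diag}s\|<\delta\quad\text{on }U,\\
\Big|\int_U\big(q(s)-q(s^0)\big)\Big|<\delta .
\end{gathered} \tag{4.2}$$

The matrix norm is the operator norm, so $S$ is positive definite at every stage. The pair $(0,s^0)$ is a stage.

Given a stage, an admissible pair $i<j$, and $\rho\in C_c^\infty(U)$ with $0\le\rho\le1$, set

$$\chi=\rho\,(s_i-\delta)(s_j-\delta)/\Lambda,\qquad \omega_k=\chi\cos\big(k(z_i+z_j)\big).$$

Let $J$ be a diagonal matrix of signs with $J_{ii}=-1$ and $J_{jj}=1$. In the saddle case take $J=\operatorname{diag}(-I_m,I_n)$. Define

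$$V^{(k)}=V-k^{-2}J\nabla\omega_k,\qquad s^{(k)}=s+\omega_k(e_j-e_i).$$

The components of $s^{(k)}$ still exceed $\delta$ and have sum $\Lambda$. As $k\to\infty$, we have $V^{(k)}-V=O(1/k)$ and

$$\begin{aligned}
\operatorname{sym}D(V^{(k)}-V)&=\omega_k\operatorname{sym}\big[(e_j-e_i)(e_i+e_j)^{\mathsf T}\big]+O(1/k)\\
&=\operatorname{diag}(s^{(k)}-s)+O(1/k),
\end{aligned}$$

uniformly on $U$. By the Riemann-Lebesgue lemma,

$$\int q(s^{(k)})\to\int q(s),\qquad \int|s^{(k)}|^2\to\int|s|^2+\int\chi^2. \tag{4.3}$$

Thus $(V^{(k)},s^{(k)})$ is a stage for all large $k$.

Since $|s|\le\Lambda$, we may choose a stage for which $\int|s|^2$ is within $\delta^2$ of its supremum over all stages. By (4.3), $\int\chi^2\le\delta^2$ for every admissible pair and every $\rho$. Let $\rho$ increase to $1$ and apply the Cauchy-Schwarz inequality. This gives $\int s_is_j=O(\delta)$ for every admissible pair. Here and below, implied constants depend only on $d$, $U$ and $s^0$. From (4.2) and the definition of $q$,

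$$\int_U|s|^2=q(s^0)|U|+O(\delta). \tag{4.4}$$

Let $G$ be as in the statement, and let $M$ be the left side of (4.1). We may assume $M<\infty$. Since $D^2G\ge0$, each entry of $D^2G$ has total variation $O(M)$ on $U$. Moreover,

$$\int\operatorname{sym}DV:D^2G=\int G\,\Delta\operatorname{div}V=\int(\operatorname{div}V)\,\Delta G .$$

By (4.2), $\operatorname{div}V=\operatorname{tr}S-\Lambda=O(\delta)$. Hence

$$\int_US:D^2G=M+O(\delta M).$$

On the other hand, (4.2) and the hypothesis on $G$ give

$$\int_US:D^2G=\sum_i\int_Us_i\,\partial_{ii}G+O(\delta M)\ge\int_U|s|^2-O(\delta)-O(\delta M).$$

Together with (4.4), these relations show that $(1+C\delta)M\ge q(s^0)|U|-C\delta$, with $C$ independent of $G$ and $\delta$. For small $\delta$ this is (4.1). ∎

The monotone case has an invariant form. For a positive definite matrix $S$, let

$$\mathcal K(S)=\{H>0\mid\operatorname{tr}(H^{-1}S)\le1\}.$$

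This set is convex. It is closed, because its members satisfy $H\ge S$, and it is stable under addition of positive semidefinite matrices. Also $\mathcal K(\lambda S)=\lambda\mathcal K(S)$ for $\lambda>0$, and $\mathcal K(S)\subset\mathcal K(S')$ when $S\ge S'>0$.

**Lemma 3.** *Let $S$ and $\sigma$ be positive definite matrices, $U$ an open cube, and $0<\eta<1$. There is a field $V\in C_c^\infty(U;R^d)$ with $|V|\le\eta$ and $S+\operatorname{sym}DV>0$, such that every finite convex $G$ with $D^2G\ge S+\operatorname{sym}DV$ on $U$ satisfies*

$$\sigma:D^2G(U)\ge(1-\eta)\,|U|\inf_{H\in\mathcal K(S)}\sigma:H .$$

*Proof.* Write $S^{1/2}\sigma S^{1/2}=O(\operatorname{diag}s^0)^2O^{\mathsf T}$, with $O$ orthogonal and all $s_i^0>0$. The matrix $L=S^{-1/2}O(\operatorname{diag}s^0)^{1/2}$ satisfies

$$L^{\mathsf T}SL=L^{-1}\sigma L^{-\mathsf T}=\operatorname{diag}s^0 .$$

Apply the monotone case of Lemma 2 on $L^{-1}U$, with a sufficiently small tolerance, to get a field $V'$. Put $V(z)=L^{-\mathsf T}V'(L^{-1}z)$. Then (4.1), applied to $G\circ L$, gives

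$$\sigma:D^2G(U)\ge(1-\eta)\Lambda^2|U|,\qquad \Lambda=\sum s_i^0 .$$

Finally, $H=\Lambda(LL^{\mathsf T})^{-1}$ belongs to $\mathcal K(S)$ and satisfies $\sigma:H=\Lambda^2$. ∎

We can now prove that (a) implies (b) in Theorem 1. The plan is to deduce from (a) the existence of a convex function obeying a trace inequality, and then to integrate that inequality. Let

$$\Phi(z)=\log\int_Be^{\langle z,y\rangle}\,dy,\qquad S_0=D^2\Phi .$$

Then $\nabla\Phi(z)$ and $S_0(z)$ are the mean and covariance of the probability density on $B$ proportional to $e^{\langle z,y\rangle}$. In particular, $\nabla\Phi(z)\in\operatorname{int}B$ and $S_0(z)>0$.

Fix $0<\theta<1$. The densities belonging to $z$ and $z'$ differ by a factor of at most $\exp(|z-z'|\operatorname{diam}B)$. Since a variance is the least mean square deviation from a constant, there is an $r>0$ such that

$$S_0(z')\ge\theta S_0(z)\quad\text{whenever }|z-z'|\le r. \tag{4.5}$$

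Let $Q_1,\dots,Q_N$ be disjoint open cubes of diameter at most $r$, with centers $z^1,\dots,z^N$. We claim that (a) provides a function $G\in\mathcal G(cD)$ with

$$\frac{D^2G(Q_l)}{|Q_l|}\in\theta^2\,\mathcal K(S_0(z^l)),\qquad l=1,\dots,N. \tag{4.6}$$

Let $U_l$ be the cube concentric with $Q_l$ of volume $\theta|Q_l|$. Choose $\rho_l\in C_c^\infty(Q_l)$ with $0\le\rho_l\le1$ and $\rho_l=1$ on $U_l$. Consider the following two sets of $N$-tuples of symmetric matrices:

$$\mathcal C=\Big\{\Big(\int\rho_l\,D^2G\Big)_{l\le N}\ \Big|\ G\in\mathcal G(cD)\Big\},\qquad \mathcal P=\prod_{l\le N}|U_l|\,\mathcal K(\theta S_0(z^l)).$$

The first is compact and convex, and the second is closed and convex. If they meet, (4.6) follows, because $D^2G(Q_l)\ge\int\rho_lD^2G$.

Suppose they are disjoint. Then there are symmetric matrices $\sigma_l$ with

$$\max_{(H_l)\in\mathcal C}\sum_l\sigma_l:H_l<\inf_{(H_l)\in\mathcal P}\sum_l\sigma_l:H_l. \tag{4.7}$$

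The right side is not $-\infty$, so every $\sigma_l$ is positive semidefinite. Adding a small multiple of $I$ preserves (4.7), and we may assume $\sigma_l>0$.

Apply Lemma 3 to $\theta S_0(z^l)$, $\sigma_l$ and $U_l$, obtaining fields $V_l$, and put

$$T=\nabla\Phi+\sum_lV_l .$$

By (4.5), on $U_l$ we have

$$\operatorname{sym}DT\ge\theta S_0(z^l)+\operatorname{sym}DV_l>0 .$$

Elsewhere $DT=S_0$, so $T$ is monotone. For small $\eta$ its values lie in $B$, since $\nabla\Phi$ maps the closures of the cubes into a compact subset of $\operatorname{int}B$. By (a), some $G\in\mathcal G(cD)$ dominates $T$. By (2.2) and Lemma 3, the sum $\sum\sigma_l:\int\rho_lD^2G$ is at least $1-\eta$ times the right side of (4.7). This is a contradiction for small $\eta$, and the claim is proved.

For large $k$, apply the claim to the grid of cubes of side $1/k$ filling $[-k,k]^d$, and call the resulting function $G_k$. Along a subsequence, $G_k\to G\in\mathcal G(cD)$. Let $\psi\ge0$ be a smooth mollifier supported in the ball of radius $r$. For fixed $z$,

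$$D^2(G_k*\psi)(z)\ge\sum_l\lambda_l\,\frac{D^2G_k(Q_l)}{|Q_l|},\qquad \lambda_l=|Q_l|\inf_{z'\in Q_l}\psi(z-z').$$

The sum of the weights $\lambda_l$ tends to $1$ as $k\to\infty$. If $\lambda_l>0$, then $|z-z^l|\le r$, so the corresponding matrix lies in $\theta^3\mathcal K(S_0(z))$ by (4.5) and (4.6). In the limit, the Hessian $H$ of the smooth function $g=G*\psi$ therefore satisfies

$$H>0,\qquad\operatorname{tr}(H^{-1}S_0)\le\theta^{-3}\quad\text{on }R^d. \tag{4.8}$$

It remains to compare volumes. Let $f$ be a smooth function on $R^d$ with positive definite Hessian and bounded gradient. Its gradient is one-to-one, with range between $\operatorname{int}\operatorname{dom}f^*$ and $\operatorname{dom}f^*$. Hence

$$\int\det D^2f=|\operatorname{cl}\operatorname{dom}f^*| .$$

The support function of this body is $\lim_{\tau\to\infty}f(\tau z)/\tau$ [**16**, Theorem 13.3], which is additive in $f$. For $f=\Phi$ the body is $B$. For $f=g$ it is some convex body $E\subset cD$. For $f=g+t\Phi$, with $t>0$, it is therefore $E+tB$. By (4.8),

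$$|E+tB|=\int\det(H+tS_0)\le\int e^{\,t\operatorname{tr}(H^{-1}S_0)}\det H\le e^{\,t\theta^{-3}}|E| .$$

Thus $P_B(E)/|E|\le\theta^{-3}$. The body $c^{-1}E$ lies in $D$, so $h(B,D)\le c\,\theta^{-3}$. Letting $\theta\uparrow1$ completes the proof of Theorem 1. ∎

**5. Concave-convex functions and dual programs.** We first prove Theorem 2. For a finite concave-convex $K$, the operator

$$T(u,v)=\partial_u(-K)(u,v)\times\partial_vK(u,v)$$

is everywhere defined and monotone [**17**]. Along a line on which $v$ is constant, the integral in (2.1) is $-K$ plus a constant. Along a line on which $u$ is constant, it is $K$ plus a constant. So if $G$ dominates $T$, then $G+K$ is convex in $u$ and $G-K$ is convex in $v$. The other two convexity properties are automatic, and Corollary 1 gives (a).

For (b), let $B^m$ and $B^n$ be the unit balls, and take $B=B^m\times B^n$ and $D=\alpha B^m\times\beta B^n$. Then $T\in\mathcal M(B)$, and

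$$|D+tB|=(1+t/\alpha)^m(1+t/\beta)^n|D| .$$

Hence $h(B,D)\le m/\alpha+n/\beta\le1$, and Theorem 1 applies with $c=1$.

For (c), fix $a,b>0$ and $0<\theta<1$. Let $p_a$ be the convex function equal to $a|u|^2/2$ for $a|u|\le1$, and to $|u|-1/(2a)$ elsewhere. Apply the saddle case of Lemma 2 with

$$U=\{a|u|<\theta,\ b|v|<\theta\},\qquad s^0=(\underbrace{a,\dots,a}_m,\underbrace{b,\dots,b}_n),\qquad\eta=1-\theta .$$

With the resulting $\phi$, put

$$K(u,v)=p_b(v)-p_a(u)+\phi(u,v). \tag{5.1}$$

On $U$, the matrix $S$ of Lemma 2 is block diagonal, with blocks $-D_u^2K$ and $D_v^2K$. Off the support of $\phi$ we have $K=p_b-p_a$. Thus $K$ is concave-convex. Its partial gradients have norm at most $\theta+\eta=1$ on $U$, and at most $1$ elsewhere.

Suppose that $G$ is convex on $U$, is $\alpha$-Lipschitz in $u$ and $\beta$-Lipschitz in $v$, and that $G\pm K$ are separately convex there. Then $\partial_{ii}G\ge S_{ii}$ for all $i$, so (4.1) holds. The divergence theorem, applied to mollifications of $G$ on smaller products of balls, gives

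$$\Delta_uG(U)\le\frac{\alpha ma}{\theta}|U|,\qquad\Delta_vG(U)\le\frac{\beta nb}{\theta}|U| .$$

Substituting in (4.1), we find

$$\alpha ma^2+\beta nb^2\ge\theta^2\,(ma^2+nb^2+2mnab). \tag{5.2}$$

Under the hypothesis of (c) we may let $\theta\uparrow1$, and so

$$(\alpha-1)ma^2+(\beta-1)nb^2\ge2mnab\quad\text{for all }a,b>0 .$$

This forces $\alpha,\beta>1$ and $(\alpha-1)(\beta-1)\ge mn$. ∎

By the correspondence in [**15**, §4], the functions (5.1) come from programs whose feasible solutions and Kuhn-Tucker vectors all lie in unit balls. The loss in Theorem 2(c) thus occurs even when both a program and its dual are strictly consistent for every perturbation.

Inequality (5.2) is local, and this yields a counterexample in infinite dimensions.

**Corollary 2.** *There is a Lipschitz concave-convex function $K$ on $\ell^2\times\ell^2$ such that no open ball carries a continuous convex $G$ with $G\pm K$ separately convex.*

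*Proof.* Let $K_k$ be the function (5.1) for $m=n=4^k$, $a=b=1$ and $\theta=1/2$, with a constant subtracted so that $K_k(0,0)=0$. Split $\ell^2$ into blocks of dimensions $4^k$, $k\ge1$, and set

$$K(u,v)=\sum_k4^{-k}K_k(2^ku_k,2^kv_k).$$

The $k$th term is $2^{-k}$-Lipschitz in each variable, so $K$ is finite, Lipschitz and concave-convex.

Suppose $G$ exists on some ball. That ball contains a finitely supported point $p$, and $G$ is $\lambda$-Lipschitz near $p$ for some $\lambda$. For large $k$, consider the function $z\mapsto4^kG(p+2^{-k}z)$, with $z$ in the $k$th pair of blocks. It satisfies the hypotheses of (5.2) for $K_k$, with $\alpha=\beta=2^k\lambda$. Hence $2^k\lambda\ge(4^k+1)/4$ for all large $k$, which is impossible. ∎

Next we show that "separately convex" cannot be replaced by "jointly convex" in Theorem 2(a). The example is a lacunary construction of a familiar kind; see [**13**] for the related study of diagonals of separately convex functions. Choose $\kappa\in C_c^\infty(-1,1)$ with $\kappa(0)=\kappa''(0)=1$ and $\kappa'(0)=0$. For real $u$ and $v$, put

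$$\phi(u,v)=\kappa(s)\cos t,\qquad s=\frac{u-v}2,\quad t=\frac{u+v}2 .$$

The derivatives $\phi_{uu}$ and $\phi_{vv}$ vanish for $s=0$ and for $|s|\ge1$, and they are bounded in absolute value by $C|s|$. The pure second derivatives of the partial sums of $\sum_{j\ge0}4^{-j}\phi(2^ju,2^jv)$ are therefore bounded by $2C$. It follows that

$$K(u,v)=C(v^2-u^2)+\sum_{j\ge0}4^{-j}\phi(2^ju,2^jv)$$

is concave-convex. The derivative of $K(t,t)$ is $-\sum2^{-j}\sin(2^jt)$, which has a finite derivative nowhere by Hardy's theorem [**10**]. It thus has unbounded variation on every interval, and $K$ is not a difference of convex functions.

We turn to Theorem 3. Suppose that $G$ dominates an everywhere-defined $T$, and let $\xi,\xi'\in T(z)$. The jump of $\tau\mapsto\langle T(z+\tau e),e\rangle$ at $0$ is at least $\langle\xi-\xi',e\rangle$. Comparing the one-sided derivatives of (2.1) at $0$, we get

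$$\langle\xi-\xi',e\rangle\le G'(z;e)+G'(z;-e)\quad\text{for all }e .$$

The right side is the support function of $\partial G(z)-\partial G(z)$. Therefore

$$T(z)-T(z)\subset\partial G(z)-\partial G(z). \tag{5.3}$$

Now let $T$ be an arbitrary monotone operator. For each integer $j\ge1$, extend $z\mapsto T(z)\cap jB^d$ to a member of $\mathcal M(jB^d)$. By Theorem 1, this extension is dominated by some $G_j\in\mathcal G(djB^d)$. The function $G=\sum2^{-j}G_j$ is finite and convex, and $\partial G(z)$ contains a translate of $2^{-j}\partial G_j(z)$ for every $j$. For each $z$, the set $T(z)\cap jB^d$ has the same affine hull as $T(z)$ once $j$ is large. Hence (5.3) gives

$$\dim T(z)\le\dim\partial G(z)\quad\text{whenever }T(z)\ne\emptyset .$$

Zajíček's theorem [**20**] states that, for a finite convex $G$ on $R^d$, the set where $\dim\partial G(z)\ge k$ is covered by countably many d.c. surfaces of dimension $d-k$. Theorem 3 follows. ∎

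Finally, let $f$ be the graph function of a closed proper convex bifunction $F$. By the definitions in [**15**], $x$ is optimal and $u^*$ is a Kuhn-Tucker vector for $P(u,v)$ exactly when $(-u^*,v)\in\partial f(u,x)$. The monotonicity of $\partial f$ is thus the monotonicity of the operator (1.1), and Theorem 3 applies without any constraint qualification.

**Corollary 3.** *Let $F$ be a closed proper convex bifunction from $R^m$ to $R^n$, and let $1\le k\le m+n$. Consider the pairs $(u,v)$ for which the optimal solutions and the Kuhn-Tucker vectors of $P(u,v)$ form nonempty sets whose dimensions add up to at least $k$. These pairs lie on countably many d.c. surfaces of dimension $m+n-k$.*
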